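# How the local entropy of a random neural network splits into three shells at large gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Huang probe the slow points of a random tanh network through the local entropy around a Boltzmann-sampled reference. They first reported an arch at large gain $g$, and their revised theory predicts a monotone rise up to the typical distance. We prove that both pictures fail for sufficiently large $g$. In the thermodynamic limit followed by the zero-speed limit, the profile has three peaks whose heights differ by $O(\ln^2 g/g)$, separated by valleys of depth at least $c\ln g$. For every $g>1$ we also determine the top of the central peak to leading order. It is a parabola, which at large gain steepens by an explicit logarithmic factor. This lower bound shows that the order $\ln g$ cannot be improved. At large gain and low temperature, the valleys trap the equilibrium Langevin dynamics of the quasi-potential for a time $g^{cN}$ in a network of $N$ neurons.

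## I. Introduction

Random recurrent networks are a standard model of irregular neural activity. They become chaotic when the synaptic gain exceeds one [1], and their fixed points then proliferate [2]. The expected number of fixed points was computed by Stubenrauch et al. [3] and established rigorously by Touboul [4]. Such counts do not describe how slow points are arranged around one another in a typical network.

Wang and Huang [5] addressed this question by combining the kinetic-energy quasi-potential [6] with the Franz–Parisi construction [7]. They reported an M-shaped local entropy near the onset of chaos and an arch at larger gain.

Their December 2026 revision [8] replaces these shapes. A replica calculation gives the normalized value $0$ at the typical distance, and a harmonic approximation gives a value $-\zeta$ at vanishing distance. Section VII of Ref. [8] concludes that the zero-temperature profile increases from one value to the other, and so is bounded below by $-\zeta$. The revision also reports numerical signs of a dynamical transition, which it leaves open. For binary units, related replica calculations predict isolated solutions [9,10].

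Here we study this local entropy rigorously. We confirm the two endpoint values, in the sense of Sec. III, and show that the bound between them fails by a margin that diverges with the gain. We then obtain matching upper and lower bounds near the maximum.

The proofs use planting [11], second moments combined with concentration [12], and Gaussian conditioning [13]. The main additional step uses the first moment twice: once to bound the weight of a shell, and once to force a large Jacobian determinant bound at every slow point in it.

## II. Model

The currents obey $\dot{\mathbf x}=-\mathbf x+\mathbf J\tanh\mathbf x$, with independent couplings $J_{ij}\sim\mathcal N(0,g^2/N)$, $J_{ii}=0$ and $g>1$. The quasi-potential and its Boltzmann measure are

$$E(\mathbf x)=\tfrac12\|\mathbf x-\mathbf J\tanh\mathbf x\|^2,\qquad \pi_\beta(d\mathbf x)\propto e^{-\beta E(\mathbf x)}d\mathbf x .$$

Let $Z$ be standard normal, and let $\Delta$ be the positive root of $\Delta=g^2\,\mathbb E\tanh^2(\sqrt\Delta Z)$. We write

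$$k=\sqrt\Delta,\qquad \psi(w)=\frac gk\tanh(kw).$$

Thus $\mathbb E\psi(Z)^2=1$. As $g\to\infty$, we have $g/k\to1$ and $\psi\to\operatorname{sign}$. The results involve the constants

$$\lambda=\mathbb E[Z\psi(Z)],\qquad a=\frac1{1-\lambda^2},\qquad b=\frac1{1-\mathbb E[Z\psi(Z)\psi'(Z)]},$$

$$H(w)=w^2+b\psi(w)^2,\qquad V_1=1+2a\lambda^2+a^2,\qquad V=4V_1+\operatorname{Var}H(Z),$$

and the log-determinant rate of Refs. [3,4],

$$\zeta=\tfrac12\max_{0\le t\le1}\big\{\mathbb E\ln(1+t\psi'(Z)^2)-t\big\}.$$

The strict Gaussian Poincaré inequality gives $\mathbb E\psi'^2>1$, so $\zeta>0$. The bound $\psi'(w)\le4ge^{-2k|w|}$ gives $\zeta=O(\ln^2g/g)$ at large gain. Also $V\to50.3\ldots$ as $g\to\infty$.

## III. Thermodynamic potential in the zero-speed limit

The local entropy of Ref. [5], normalized as in Ref. [8], is

$$s(d)=\frac1N\mathbb E_{\mathbf J}\int\pi_\beta(d\mathbf x)\ln\int d\mathbf y\,e^{-\tilde\beta E(\mathbf y)}\,\delta_{\rm Dirac}\Big(d^2-\frac{\|\mathbf y-\mathbf x\|^2}N\Big)-\frac12\ln\frac{2\pi}{\tilde\beta}.$$

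We parametrize distance by $d^2=\Delta(2+\delta)$, with $\delta\ge-2$. The reference lies at $\delta=-2$ and its mirror image at $\delta=2$. Define

$$S^+(\delta)=\lim_{\eta\downarrow0}\ \limsup_{\tilde\beta\to\infty}\ \limsup_{\beta\to\infty}\ \limsup_{N\to\infty}\ \sup_{|d^2/\Delta-2-\delta|\le\eta}s(d).$$

Define $S^-$ in the same way with lower limits. A statement about $S$ applies to both $S^+$ and $S^-$.

The shrinking window lets $S(-2)$ register the thermal basin of the reference. An upper bound on $S$ also bounds the limiting local entropy at that fixed distance.

## IV. Results

### A. One global maximum at every gain

**Theorem 1.** For every $g>1$, $S(0)=0$ and $S(\delta)<0$ for $\delta\ne0$. Moreover $S(-2)=-\zeta$ and $S(2)\ge-\zeta$.

The highest point therefore lies at $d=\sqrt{2\Delta}$, strictly between the reference and its mirror image.

### B. Three shells in the deep chaotic region

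**Theorem 2.** For every $\epsilon>0$ there are $c>0$ and $g_0$ such that, for $g\ge g_0$,

$$S(\delta)\le-c\ln g\qquad\text{whenever }\operatorname{dist}(\delta,\{-2,0,2\})\ge\epsilon .$$

At the three exceptional distances, $S$ tends to zero as $g\to\infty$. At every other fixed $\delta$ it tends to $-\infty$. Hence $s(d)$ has at least three local maxima when $g,\tilde\beta,\beta,N$ are successively taken large. This rules out the arch, the monotone rise and the lower bound $-\zeta$ at large gain.

### C. Exact shape of the central peak

**Theorem 3.** Fix $g_1>1$. As $\delta\to0$, uniformly in $g\ge g_1$,

$$S(\delta)=-(1+o(1))\,\frac{\delta^2}{2V}\,\Lambda,\qquad \Lambda=\max\Big\{1,\ \frac{\ln(g|\delta|)}{\ln(1/|\delta|)}\Big\}.$$

The peak is parabolic for small $|\delta|\le g^{-1/2}$ and steeper outside this window. At small fixed $\delta\ne0$, $-S(\delta)$ is of order $\ln g$ as $g\to\infty$. The order in Theorem 2 is therefore optimal.

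The formula has a heuristic reading. Reaching the distance $\delta$ costs $I=\delta^2/2V$ per neuron, and saturated fixed points are too few to pay this cost. Placing a fraction $p$ of the neurons on the steep part of tanh supplies an entropy $\frac12p\ln(1/p)$. It also reduces the Boltzmann weight of each solution to $(g\sqrt p)^{-pN}$. Setting the entropy equal to $I$ gives the factor $\Lambda$. The mechanism resembles freezing in the random energy model [14].

### D. Confinement of the Langevin dynamics

**Theorem 4.** For every $\epsilon\in(0,1)$ there are $c>0$ and $g_0$ with the following property. Let $g\ge g_0$, and let $\beta$ be sufficiently large depending on $g$ and $\epsilon$. Run $d\mathbf x=-\nabla E\,dt+\sqrt{2/\beta}\,d\mathbf B$ from $\mathbf x(0)\sim\pi_\beta$. With probability tending to one as $N\to\infty$,

$$\sup_{t\le g^{cN}}\|\mathbf x(t)-\mathbf x(0)\|\le\epsilon\sqrt{N\Delta}.$$

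## V. Concluding remarks

At large gain, the two endpoint values of the local entropy do not control the profile between them. Valleys of diverging depth intervene, and they prevent the Langevin sampler from relaxing.

Our $g_0$ is not explicit, so we do not decide monotonicity at the gains $g\le3$ simulated in Ref. [8]. The valleys have small Boltzmann weight but need not be empty: the origin lies at $\delta=-1$. We make no claim about trajectories of the original non-gradient flow.

## Appendix A: Reduction to a planted reference

For vectors, put $\langle w,w'\rangle=N^{-1}\sum_iw_iw_i'$ and $|w|^2=\langle w,w\rangle$. Matrices carry the operator norm. Let $\gamma_v$ be the centered Gaussian density with variance $v$ per coordinate. "W.o.p." means with probability at least $1-e^{-cN}$ for large $N$, where this $c$ may depend on all other parameters.

Divide all currents by $k$, and set

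$$G=\mathbf J/g,\quad F(w)=G\psi(w)-w,\quad \tau=\frac1{\Delta\tilde\beta},\quad\theta=\frac1{\Delta\beta},\quad \mathcal Z_\tau(dw)=\gamma_\tau(F(w))\,dw.$$

Around a reference $X$, define the shell

$$\mathcal S(\delta,\eta)=\{w:\ \big||w-X|^2-2-\delta\big|\le\eta\}.$$

In the *planted model*, $X$ is standard Gaussian, $G^0$ is an independent matrix with i.i.d. $\mathcal N(0,1/N)$ entries, and

$$G=G^0+\frac{(X-G^0\psi(X))\,\psi(X)^{\mathsf T}}{N|\psi(X)|^2}.\tag{A1}$$

In this model $F(\pm X)=0$.

Several Gaussian densities below depend on finitely many overlaps. *Rounding* these overlaps to mesh $1/N$ produces $N^{O(1)}$ terms. At fixed temperature, it changes each density by a bounded factor on bounded sets.

**Lemma 1.** Let $G'$ be distributed as $G^0$. Let the vectors $\bar u,\bar w$ and the set $\mathcal A$ be deterministic and bounded in $|\cdot|$, and put

$$Y=\int_{\mathcal A}\gamma_\tau\big(G'(\psi(w)-\bar u)-(w-\bar w)\big)\,dw.$$

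If $\mathbb EY^2\le e^{o(N)}(\mathbb EY)^2$, then $Y\ge e^{-\epsilon N}\mathbb EY$ w.o.p. for every $\epsilon>0$.

*Proof.* Paley–Zygmund gives $Y\ge\mathbb EY/2$ with probability $e^{-o(N)}$. On $\{\|G'\|\le3\}$, the function $N^{-1}\ln Y$ is Lipschitz uniformly in $N$. Gaussian concentration for a Lipschitz extension puts it within $\epsilon/3$ of a deterministic value w.o.p. The two events intersect, which bounds that value below. ∎

**Lemma 2.** In the original model:

(i) $\mathcal Z_\theta(\mathbb R^N)\ge e^{-\epsilon N}$ w.o.p. for every $\epsilon>0$.

(ii) There is $\omega(\theta)$, tending to zero with $\theta$, with the following property. If the planted pair $(X,G)$ belongs to a set $\mathcal E$ w.o.p., then the pair consisting of the Boltzmann reference and $G$ is within $\omega(\theta)$ of $\mathcal E$ w.o.p.

*Proof.* We may restore the Gaussian diagonal of $G$. Its norm is below any fixed $\epsilon$ w.o.p., so it changes weights on bounded sets by $e^{O(\epsilon N)}$. Distant points are negligible because $|F(w)|\ge|w|-\|G\|\,\|\psi\|_\infty$.

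We have $\mathbb E\mathcal Z_\theta(dw)=\gamma_{v(w)}(w)dw$, where $v(w)=|\psi(w)|^2+\theta$. The function $\mathbb E\psi(\sqrt vZ)^2/v$ is strictly decreasing. Hence $v=\theta+\mathbb E\psi(\sqrt vZ)^2$ has a unique root $v_\theta$, and $v_\theta\to1$ as $\theta\to0$.

For (i), take $\bar u=\bar w=0$ and $\mathcal A=\{|v(w)-v_\theta|\le N^{-1/3},\ |w|^2\le2v_\theta\}$ at temperature $\theta$. Then $\mathbb EY=e^{o(N)}$. After rounding, $\mathbb EY^2$ is bounded by $N^{O(1)}$ integrals of probability densities. Lemma 1 applies.

For (ii), work on the event in (i). There the joint law of $(w,G)$ is at most $e^{\epsilon N}$ times the following measure. Give $w$ the weight $\gamma_{v(w)}(w)dw$, and condition $G$ on $G\psi(w)+\sqrt\theta\,\mathbf Z=w$, with $\mathbf Z$ standard Gaussian.

Round $v(w)$ upward to $v$ and write $w=\sqrt vX$. The condition $v(w)\approx v$ fails w.o.p. unless $|v-v_\theta|\le\theta$. In that case $|G\psi(w)-w|=O(\sqrt\theta)$ w.o.p., while $G$ is unconditioned on $\psi(w)^\perp$. The pair is therefore close to the pair (A1) built from the same $X$ and $G^0$. Finally, choose $\epsilon$ below the rates of all the exceptional events. ∎

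Now fix $\tau$ and consider the random free entropy that is averaged in $s(d)$. After subtracting $(1-2/N)\ln d$, it is bounded and Lipschitz in $(d,X,G)$ on bounded sets, uniformly in $N$. It also grows at most quadratically, so the tail bound on $F$ makes it uniformly integrable.

In the planted model it concentrates w.o.p., uniformly for bounded $d$. Its supremum over a window equals $N^{-1}\ln\mathcal Z_\tau(\mathcal S(\delta,\eta))+o(1)$. Lemma 2 transfers these values to the original model as $\theta\to0$.

It therefore suffices to bound $N^{-1}\ln\mathcal Z_\tau(\mathcal S(\delta,\eta))$ with high probability in the planted model, for small $\eta$ and then small $\tau$. Appendices B and C use that model. Constants $c,C$ there are uniform in $g\ge g_1$ unless marked by a subscript $g$.

## Appendix B: Upper bounds

### 1. Every slow point carries a minimal weight

Define the nonnegative, $C_g$-Lipschitz function

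$$\ell(w)=\tfrac12\max_{0\le t\le1}\Big\{\frac1N\sum_i\ln(1+t\psi'(w_i)^2)-t\Big\}.$$

**Lemma 3.** Fix $g$ and $\epsilon>0$. There is $\epsilon'>0$ such that, for each sufficiently small $\tau$, w.o.p. every $w$ with $|F(w)|^2\le\epsilon'\tau$ satisfies

$$\mathcal Z_\tau\{w':|w'-w|\le\epsilon\}\ge e^{-N(\ell(w)+\epsilon)}.$$

*Proof.* Let $D=\operatorname{diag}\psi'(w)$, $M_0=G^0D-1$ and $0<\kappa<1$. Expanding in principal minors and then in the Gaussian columns gives (compare Theorem 6 of Ref. [4])

$$\mathbb E\det(M_0^{\mathsf T}M_0+\kappa^2)=\sum_{A\cap B=\emptyset}\kappa^{2|B|}\frac{(|A|+|B|)!}{|B|!\,N^{|A|}}\prod_{i\in A}D_{ii}^2 .$$

Use $\binom{j+l}{j}\le(1+\kappa)^j(1+1/\kappa)^l$. Bound the coefficient of $t^j$ in $\prod_i(1+tD_{ii}^2)$ by $t^{-j}$ times this product at $t=j/N$. Stirling's formula then bounds the expectation by $N^{O(1)}(1+2\kappa)^Ne^{2N\ell(w)}$.

The map $M\mapsto\ln\det(M^{\mathsf T}M+\kappa^2)$ is $(\sqrt N/\kappa)$-Lipschitz in Frobenius norm. Deviations of order $N$ therefore have probability $e^{-\Omega(N^2)}$. This permits a union bound over a sup-norm net of $e^{O(N)}$ matrices $D$. The rank-one term in (A1) contributes $O(\sqrt N)$. So for small $\kappa$, w.o.p. the Jacobian $M=GD-1$ satisfies

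$$\det(M^{\mathsf T}M+\kappa^2)^{1/2}\le e^{N(\ell(w)+\epsilon/2)}\quad\text{for all }w.$$

Draw $z\sim\mathcal N(0,\tau(M^{\mathsf T}M+\kappa^2)^{-1})$. With probability at least $1/2$,

$$|Mz|^2+\kappa^2|z|^2=\tau(1+o(1)),\qquad \frac1N\sum_iz_i^4\le\frac{12\tau^2}{\kappa^4}.$$

On this event $|z|\le\epsilon$ for small $\tau$. Taylor's theorem gives

$$|F(w+z)|\le\sqrt\tau\,\big(1+\sqrt{\epsilon'}+o(1)\big)+C_g\tau/\kappa^2.$$

For small $\epsilon'$ and $\tau$, the ratio of $\gamma_\tau(F(w+z))$ to the density of $z$ is thus at least $2e^{-N(\ell(w)+\epsilon)}$. Integrating over the event proves the claim. ∎

**Lemma 4.** Let $0\le n<1$. Suppose that, for each sufficiently small $\tau$, w.o.p.

$$\int_{\mathcal S(\delta,2\eta)\cap\{|\psi(w)|^2\ge1/32\}}e^{Nn\ell}\,d\mathcal Z_\tau\le e^{-NI}.\tag{B1}$$

Put $\mathcal S'=\mathcal S(\delta,\eta)\cap\{|\psi(w)|^2\ge1/16\}$ and fix $\epsilon>0$.

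(i) There is $e_0>0$ such that w.o.p. every $w\in\mathcal S'$ with $|F(w)|\le e_0$ has $\ell(w)\ge I/(1-n)-\epsilon$.

(ii) For each sufficiently small $\tau$, w.o.p. $N^{-1}\ln\mathcal Z_\tau(\mathcal S')\le-I/(1-n)+2\epsilon$.

*Proof.* Apply Lemma 3 at one fixed small temperature, with a radius $\epsilon_1$ so small that the ball lies in the domain of (B1). This gives $(1-n)\ell(w)\ge I-C_g\epsilon_1$, which proves (i).

Now use (B1) at smaller $\tau$. By (i), the points with $|F|\le e_0$ have weight at most $\exp\{-NI-Nn(I/(1-n)-\epsilon)\}$. The other points have weight at most $(C_\delta/\tau)^{N/2}e^{-Ne_0^2/2\tau}$, which is negligible for small $\tau$. ∎

### 2. A weighted first moment

Restrict to the w.o.p. event that $|X|^2$ and $|\psi(X)|^2$ are within $\eta$ of one. Equation (A1) gives

$$\mathbb E[\mathcal Z_\tau(dw)\mid X]=\gamma_v(w-mX)\,dw,$$

$$m=\frac{\langle\psi(X),\psi(w)\rangle}{|\psi(X)|^2},\qquad v=|\psi(w)-m\psi(X)|^2+\tau.$$

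Round $m$, $v$ and the maximizer $t$ in $\ell$. In each term, the pairs $(X_i,w_i)$ become independent copies of a scalar pair $(X,W)$. Here $W=mX+\sqrt vZ$ has variance $q=m^2+v\le C$. On the shell, the empirical average of

$$T=\big(\psi(X)\psi(W)-m,\ \ \psi(W)^2-q,\ \ W^2-2XW-1-\delta\big)$$

is $O(\eta+\tau)$. We may therefore insert a factor $e^{\vartheta\cdot T}$ at every site, for any $\vartheta=\vartheta(m,v)$ of norm below a small constant. The expectation of the integral in (B1) then has exponential rate at most

$$\sup_{m,v}\ln\mathbb Ee^{\vartheta\cdot T}+R_n+O(\eta+\tau),\qquad R_n=\max_{0\le t\le1}\Big\{\frac Cn g^{n-1}t^{n/2}-\frac{nt}2\Big\},\tag{B2}$$

for $0<n\le1$. To obtain $R_n$, note that $q\ge1/64$, so $W$ has a bounded density under the tilted law. Then use $(1+x^2)^{n/2}\le1+x^n$ and $\int\psi'^{\,n}dw\le Cg^{n-1}/n$.

For $n=0$, the bound holds on the whole shell with $R_0=0$. Markov's inequality turns these estimates into w.o.p. bounds.

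Points near the origin need a separate estimate. If $|\psi(w)|^2\le1/9$, at least $3N/4$ coordinates satisfy $|\psi(w_i)|\le2|\psi(w)|$, and hence $|w_i|\le C\sqrt q/k$. Each such event has probability at most $C/k$. Thus, within the shell, w.o.p.

$$\mathcal Z_\tau\{|\psi(w)|^2\le1/9\}\le C^Ng^{-3N/4}.\tag{B3}$$

To evaluate (B2), write $\mathbb ET=h(m,v)-(0,0,\delta)$. Uniformly for small $\vartheta$,

$$\ln\mathbb Ee^{\vartheta\cdot T}=\vartheta\cdot\mathbb ET+\tfrac12\operatorname{Var}(\vartheta\cdot T)+O(\|\vartheta\|^3).\tag{B4}$$

For $q>0$, the function $h$ is jointly continuous in $(m,v)$ and $g\in[g_1,\infty]$.

Let $\Gamma(r)=\mathbb E\psi(Z)\psi(Z')$ for standard normals with correlation $r$. The Hermite expansion of the odd function $\psi$ gives

$$|\Gamma(r)|\le\lambda^2|r|+(1-\lambda^2)|r|^3.\tag{B5}$$

For $q>0$, the equation $h_2=0$ forces $q=1$. By (B5), $h_1=0$ then forces $m\in\{0,\pm1\}$, and at these points $h_3=-2m$. These three zeros correspond to the three shells.

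### 3. Proof of Theorem 2

By compactness, $\|\mathbb ET\|$ is bounded below when $q\ge1/64$, $g\ge2$ and $\delta$ is $\epsilon$-far from $\{0,\pm2\}$. Choose $\vartheta$ of small fixed length, opposite to $\mathbb ET$. Then (B4) is at most $-3I$ for some $I=I(\epsilon)>0$.

Take $n=1-A/\ln g$. For large $g$ we have $R_n\le2Ce^{-A}$, which is at most $I$ for a suitable $A=A(\epsilon)$. Thus (B1) holds. Lemma 4 and (B3) give

$$S^+(\delta)\le-\min\Big\{\frac IA\ln g,\ \frac34\ln g-C\Big\}.\qquad∎$$

### 4. Upper bound in Theorem 3

Put $\varpi=|m|+|v-1|$. Differentiating the Gaussian density gives, uniformly in $g$,

$$h=\big(-m/a,\ -(v-1)/b,\ v-1-2m\big)+O(\varpi^2).$$

The only zero of $h$ is $(m,v)=(0,1)$, and $h_3$ is close to $-1$ when $q$ is small. Hence $\|h\|\ge c\varpi$ everywhere.

The vector $\vartheta_*=(-2a,b,1)$ annihilates the linear part of $h$. At $(0,1)$,

$$\vartheta_*\cdot T=H(Z)-2\big(XZ+a\psi(X)\psi(Z)\big)+\text{const},$$

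whose variance is $V$.

Fix a large constant $A$. If $\varpi\le A|\delta|$, choose $\vartheta=\delta\vartheta_*/V$. Otherwise choose $\vartheta$ of length $|\delta|$, opposite to $\mathbb ET$. In both cases (B4) is at most $-\delta^2/2V+O(|\delta|^3)$. Taking $n=0$ gives $S^+\le-(1-o(1))\delta^2/2V$.

It remains to treat $\Lambda\ge1+\epsilon$, for an arbitrary fixed $\epsilon>0$. Set

$$\varrho=\frac{|\delta|}{\ln(1/|\delta|)},\qquad 1-n=\frac{\ln(1/\varrho)}{\ln(g\varrho)}.$$

Then $1/(1-n)=(1+o(1))\Lambda$, so $n$ is bounded away from zero. Also $g^{n-1}=\varrho^{2-n}$. Rescaling $t$ by $\varrho^2$ shows that $R_n\le C_\epsilon\varrho^2=o(\delta^2)$.

Lemma 4 now applies with $I=(1-o(1))\delta^2/2V$. The contribution (B3) is negligible because $g\ge\delta^{-2}$. ∎

### 5. Proof of Theorem 1

For $v\le1$, $t\in[0,1]$ and all real $y,y'$,

$$\int\gamma_v(w-y)\,e^{-t(\psi(w)-y')^2/2v}\sqrt{1+t\psi'(w)^2}\,dw\le1+C_g\sqrt v.\tag{B6}$$

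To see this, put $w=y+\sqrt vZ$ and replace $\psi$ by its tangent at $y$. The error is $O(\sqrt v)$, since $e^{-tx^2/2}$ and $\sqrt{1+t\psi'^2}$ are bounded and Lipschitz. The resulting Gaussian integral is at most one.

First consider the part of a shell with $v\le v_0$, where $v_0$ is small. Since $|\psi(w)-m\psi(X)|^2\le v$, Eq. (B6) bounds the first moment of $\int e^{N\ell}d\mathcal Z_\tau$ over this part by $e^{C_g\sqrt{v_0}N}$.

Points with $|w-mX|>v_0^{1/4}$ have expected weight at most $e^{-cN/\sqrt{v_0}}$. The other points have $|\psi(mX)-m\psi(X)|\le C_gv_0^{1/4}$. W.o.p. this forces $m$ near $\{0,\pm1\}$, and hence $w$ near $\{0,\pm X\}$. Now $\ell(0)\ge\ell(\pm X)\to\zeta$. So this part of the shell has rate at most $-\zeta+o_{v_0}(1)$.

For $\delta=-2$ and small $\eta$, there is no other part. For any $\delta\ne0$, the part $v\ge v_0$ has $\mathbb ET$ bounded away from zero, so its rate is negative by (B2) with $n=0$. Taking $\vartheta=0$ gives $S^+(0)\le0$.

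Lemma 3 at $w=\pm X$ gives $S^-(\mp2)\ge-\zeta$. Finally, $S^-$ is upper semicontinuous by its definition, so the lower bound proved next gives $S^-(0)\ge0$. ∎

## Appendix C: Lower bound in Theorem 3

Fix a small $\epsilon>0$, then take $|\delta|$ small and $\tau\le\delta^2$. Put $I=\delta^2/2V$. Error terms written as powers of $\delta$ may depend on $\epsilon$. The constants in $O(\epsilon)$ depend only on $g_1$.

### 1. A direction of displacement

**Lemma 5.** A bounded number of adaptive products with $G$ and $G^{\mathsf T}$ yields vectors $u$ and $Gu$ such that, with high probability,

$$\max_i|u_i|\le C_\epsilon,\qquad \frac1N\sum_i(Gu)_i^4\le C_\epsilon,$$

and both $\langle X,Gu\rangle$ and $|u-\lambda Gu|^2$ are within $\epsilon$ of $aV_1$.

*Proof.* We use two standard facts, valid also for transposes. First, $\limsup_N\|(G^0)^j\|\le j+1$ [15]. Second, for bounded $y,y'$ independent of $G^0$,

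$$\langle(G^0)^iy,(G^0)^jy'\rangle-\mathbf 1_{i=j}\langle y,y'\rangle\to0\quad\text{in probability}.$$

Since $\sup_{g\ge g_1}\lambda<1$, the Neumann series bounds $(1-\lambda G^0)^{-1}$. The Sherman–Morrison denominator for (A1) tends to $1-\lambda^2$. Thus $L=1-\lambda G$ also has a bounded inverse.

The vector $f=(L^{\mathsf T})^{-1}G^{\mathsf T}X$ solves $f=G^{\mathsf T}(X+\lambda f)$. Substitution, using $a=1+\lambda^2a$, shows that

$$f=a\psi(X)+\sum_{j\ge1}\lambda^{j-1}(G^{0\mathsf T})^j\big(X+\lambda a\psi(X)\big)+o(1).$$

Hence $|f|^2\to a^2+a(1+2a\lambda^2+a^2\lambda^2)=aV_1$. The vector $u_0=(L^{\mathsf T}L)^{-1}G^{\mathsf T}X$ satisfies $\langle X,Gu_0\rangle=|Lu_0|^2=|f|^2$.

Approximate $(L^{\mathsf T}L)^{-1}$ in norm by a fixed polynomial in $L^{\mathsf T}L$. Let $\mathcal V$ be the span of $X$, $\psi(X)$ and all vectors computed in evaluating the resulting approximation to $u_0$.

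Given $X$, the law of $G$ is invariant under conjugation by orthogonal maps fixing $X$ and $\psi(X)$. So $\mathcal V$ is their span plus a uniformly oriented subspace of bounded dimension. With high probability, its unit vectors have bounded empirical fourth moments.

We may therefore truncate the coordinates of the approximation at a large constant, with small error. Call the result $u$. Given the earlier products, $Gu$ is an element of $\mathcal V$ plus an isotropic Gaussian vector, both of bounded norm. Its fourth moment is bounded too. ∎

Set $\bar u=-2\delta u/(aV)$ and $\bar w=G\bar u$. Then

$$-2\langle X,\bar w\rangle=(1+O(\epsilon))\frac{4V_1\delta}V,\qquad \frac a2|\bar u-\lambda\bar w|^2=(1+O(\epsilon))\frac{2V_1\delta^2}{V^2}.\tag{C1}$$

From now on, condition on $X$ and on all these products. Gaussian conditioning gives $G=\bar G+PG'Q$. Here $\bar G$ is known and has bounded rank and norm, $P$ and $Q$ are known projections of bounded codimension, and $G'$ is a fresh copy of $G^0$.

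### 2. A product trial measure

We construct laws $\mu_i$ under which $(w,\psi(w))$ has mean exactly $(\bar w_i,\bar u_i)$. Put

$$p_0=0\quad\text{if }g\delta^2\le1,\qquad p_0=\frac{(1+\sqrt\epsilon)I}{\ln(1/|\delta|)}\quad\text{otherwise}.$$

Call site $i$ *regular* if $|\bar w_i|\le|\delta|^{1/4}$. At these sites take

$$\mu_i=(1-p_0)\nu_i+p_0\,\mathrm{Unif}[-1/k,1/k],\qquad \nu_i\propto e^{\alpha_iw+\alpha_i'\psi(w)+\xi H(w)}\gamma_{1+\chi}(w).$$

Here $\xi=O(\delta)$ is chosen below, and $\chi=b\xi\operatorname{Cov}(\psi(Z)^2,H(Z))$. The covariance matrix of $(Z,\psi(Z))$ is uniformly invertible. The inverse function theorem therefore supplies $\alpha_i,\alpha_i'=O(|\bar w_i|+|\bar u_i|)$ that give the required means.

At irregular sites, mix the uniform laws on $[A,A+1]$ and $[-B-1,-B]$, with $A,B\ge1$. The required mean of $\psi$ fixes the mixing weight, which stays away from $0$ and $1$. By continuity, some $A,B\le C(1+|\bar w_i|)$ give the required mean of $w$. These sites are negligible, because Lemma 5 and Markov's inequality give

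$$\frac1N\sum_{\rm irregular}(1+\bar w_i^4)=O(|\delta|^3).\tag{C2}$$

Taylor expansion and the definition of $b$ give

$$\frac1N\sum_i\mu_i(w^2)=1+\xi\operatorname{Var}H+O(\delta^2),\qquad v:=\tau+\frac1N\sum_i\operatorname{Var}_{\mu_i}\psi=1+\chi+O(\delta^2).$$

By (C1) and continuity, we can choose $\xi=(1+O(\epsilon))\delta/V$ so that

$$\frac1N\sum_i\mu_i(w^2)-2\langle X,\bar w\rangle=1+\delta .$$

Typical samples from $\mu=\otimes_i\mu_i$ then lie in the required shell.

Let $K=N^{-1}\sum_i\mathrm{KL}(\mu_i\,\|\,\mathcal N(\bar w_i,v))$. Expansion within the exponential family generated by $w,\psi,w^2,\psi^2$ yields

$$\mathrm{KL}(\nu_i\,\|\,\mathcal N(\bar w_i,v))=\frac a2(\bar u_i-\lambda\bar w_i)^2+\frac{\xi^2}2\operatorname{Var}H+O(|\delta|^3+|\bar w_i|^3).$$

The ratio $\mu_i/\nu_i$ is at most one outside $[-1/k,1/k]$. On that interval it is at most $1+Ckp_0$, and the interval has mass at most $p_0+C/k$.

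Let $p_1$ be $p_0$ times the fraction of regular sites. Since $p_0=o(\delta^2)$, these estimates and (C1) give

$$K\le(1+O(\epsilon))I+p_1\ln(1+kp_1)\le(1+O(\sqrt\epsilon))\,I\Lambda.\tag{C3}$$

For the last step when $p_0>0$, use $1+kp_1\le2g\delta^2$ and $\ln(g\delta^2)=(\Lambda-1)\ln(1/|\delta|)$.

### 3. Reduction to a second moment

Write $\tilde w=w-\bar w$ and $\tilde u=\psi(w)-\bar u$. Let $\mathcal A$ be the set on which the following hold, up to errors tending slowly to zero with $N$:

- $|w-X|^2=2+\delta$, $\ |\tilde u|^2=v-\tau$, and $N^{-1}\ln[\mu(w)/\gamma_v(\tilde w)]=K$.
- The vectors $\bar G\tilde u$, $(1-Q)\tilde u$ and $(1-P)\tilde w$ vanish in norm.
- For all $r\in[-1,1]$, the empirical distribution function of $\bar w_i+r\tilde w_i$ equals its $\mu$-mean uniformly.

Then $\mu(\mathcal A)\to1$. The first two properties follow from Chebyshev's inequality, the fourth-moment bound and $\max_i\operatorname{Var}_{\mu_i}w=O(\sqrt N)$. The third is the uniform law of large numbers for half-planes.

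On $\mathcal A$ we have $F(w)=G\tilde u-\tilde w=P(G'\tilde u-\tilde w)+o(1)$. Thus $\mathcal Z_\tau(\mathcal S(\delta,\eta))\ge e^{-o(N)}Y$, with $Y$ as in Lemma 1. Also $\mathbb EY=e^{-NK+o(N)}$. By Lemma 1 and (C3), it remains to prove

$$\mathbb EY^2\le e^{-2NK+o(N)}.$$

For a pair $w,w'\in\mathcal A$, round $r=\langle\tilde u,\tilde u'\rangle/v$ and put $\sigma^2=v(1-r^2)$. The integrand of $\mathbb EY^2$ is

$$e^{o(N)}\gamma_v(\tilde w)\,\gamma_{\sigma^2}(\tilde w'-r\tilde w).\tag{C4}$$

We split at $|r|=r_0$, where $r_0<1$ is close to one and depends only on $g_1$.

### 4. Pairs with $|r|\le r_0$

For any $c_0>0$, the contribution of a given $r$ is at most $\exp\{-2NK+\sum_i\Psi_i(r)+o(N)\}$, where

$$\Psi_i(r)=\ln\iint\frac{\gamma_{\sigma^2}(\tilde w'-r\tilde w)}{\gamma_v(\tilde w')}\,e^{c_0r(\tilde u\tilde u'-rv)}\,d\mu_i\,d\mu_i .$$

Exact centering gives $\Psi_i(0)=\Psi_i'(0)=0$.

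Let $\Psi_*$ be the same function for the standard Gaussian law and $v=1$. Hoeffding's lemma and (B5) give, for small $c_0$,

$$\Psi_*(r)\le c_0r(\Gamma(r)-r)+\tfrac12c_0^2r^2\|\psi\|_\infty^4\le-cr^2.$$

The density ratio in $\Psi_i$ is at most $Ce^{(\tilde w^2+\tilde w'^2)/4v}$, and derivatives in $r$ add only polynomial factors. At regular sites, $\int e^{w^2/3}|\mu_i-\gamma_1|\,dw\to0$ uniformly as $\delta\to0$. Hence $\Psi_i''-\Psi_*''\to0$ uniformly at these sites.

At irregular sites, the bounded support gives $|\Psi_i''|\le C(1+\bar w_i^4)$, which (C2) controls. Therefore $N^{-1}\sum_i\Psi_i(r)\le(-c+o_\delta(1))r^2\le0$.

### 5. Pairs with $|r|>r_0$

Here $\sigma$ is small and $|\tilde u'-r\tilde u|^2\le\sigma^2$. Fix $w\in\mathcal A$, and put $y=\bar w+r\tilde w$ and $y'=\bar u+r\tilde u$. The first factor in (C4) integrates to $e^{-NK+o(N)}$. So it suffices to show that

$$\Pi:=\mathbb P\big(W'\in\mathcal A,\ |\psi(W')-y'|^2\le\sigma^2\big)\le e^{-NK},\qquad W'\sim\mathcal N(y,\sigma^2).$$

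**Large gain.** Let $g\ge g_2$, a large constant. Put $p=N^{-1}\sum_i\mu_i[-1/k,1/k]$, so that $p_1+c/k\le p\le p_1+C/k$. Take $t=\epsilon_1\max(\sigma,p)$, with $\epsilon_1$ a small constant.

Every point of $\mathcal A$ has $(p+o(1))N$ coordinates in $[-1/k,1/k]$. Chernoff's bound therefore gives

$$\frac1N\ln\Pi\le\frac t2-p\ln(\epsilon_1k\sqrt t)+\frac1N\sum_i\ln\Theta_i+o(1),$$

$$\Theta_i=\mathbb E\Big[e^{-t(\psi(W_i')-y_i')^2/2\sigma^2}\,(\epsilon_1k\sqrt t)^{\mathbf 1\{|W_i'|\le1/k\}}\Big].$$

On one of the two half-lines outside $[-1/k,1/k]$, we have $|\psi-y_i'|\ge3/4$. The exponential is at most $1/2$ there once $r_0$ is close enough to one. Inside the interval, $\psi'\ge k/3$, and we change variables to $\psi$. With $\Phi$ the normal distribution function, this gives

$$\Theta_i\le1-\tfrac12\Phi(-|y_i|/\sigma)+3\epsilon_1e^{-(|y_i|-1/k)_+^2/2\sigma^2}.$$

The mean empirical law of the $y_i$ has density bounded below on $[-1,1]$. Apart from a mass $p_1$, its density is bounded above. Hence $N^{-1}\sum_i\ln\Theta_i\le-c\sigma+C\epsilon_1(\sigma+p)$. For small $\epsilon_1$, the terms in $\sigma$ have a nonpositive sum, so

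$$-\frac1N\ln\Pi\ge p\ln(k\sqrt p)-Cp\ge p_1\ln(1+kp_1)+\Big[\tfrac12p\ln\frac1p-C'p\Big].$$

The bracket increases with $p$ for small $p$. There are two cases:

- If $p_0>0$, the bracket is at least $(1+\sqrt\epsilon-o_\delta(1))I$.
- If $p_0=0$, it is at least $c\ln k/k$. This exceeds $2I$, because $\delta^2\le1/g$ and $g\ge g_2$.

In both cases the first inequality in (C3) gives $\Pi\le e^{-NK}$.

**Bounded gain.** Let $g_1\le g\le g_2$. For small $\delta$ we have $p_0=0$, $K=O(\delta^2)$, and $\ell\ge\zeta-o_\delta(1)$ on $\mathcal A$. Equation (B6) gives

$$\frac1N\ln\Pi\le-\zeta+o_\delta(1)+C\sigma.$$

Since $\zeta$ is bounded below on $[g_1,g_2]$, this is less than $-K$ when $r_0$ is close to one and $\delta$ is small.

We conclude that $S^-(\delta)\ge-(1+O(\sqrt\epsilon))I\Lambda$ for all sufficiently small $|\delta|$, uniformly in $g\ge g_1$. Letting $\epsilon\to0$ completes the proof. ∎

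## Appendix D: Proof of Theorem 4

Apply the proof of Theorem 2 and Lemma 4(i) at $\delta=\epsilon^2-2$, and transfer the conclusion by Lemma 2(ii). For small $\theta$, w.o.p. the sphere $|w-w(0)|=\epsilon$ is contained in

$$\mathcal B=\{|F|\ge e_0/2\}\cup\{|\psi(w)|^2\le1/16\}\cup\{\ell\ge c_1\ln g\},$$

where $c_1>0$ depends only on $\epsilon$. For some $\eta'>0$ independent of $N$, the $\eta'$-neighborhood of $\mathcal B$ lies in

$$\mathcal B'=\{|F|\ge e_0/4\}\cup\{|\psi(w)|^2\le1/9\}\cup\{\ell\ge c_1\ln g-1\}.$$

We next bound the Boltzmann mass of $\mathcal B'$. Restoring the diagonal changes $F$ uniformly by $o(1)$, which is absorbed by doubling $\theta$ at a cost $C^N$. The first-moment argument of Appendix B then applies without planting, with $m=0$ and $\vartheta=0$. With high probability:

- The first set has weight at most $C^Ne^{-cNe_0^2/\theta}$. This follows by doubling $\theta$ again, since the expected total weight is $O(N)$.
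- The second set has weight at most $C^Ng^{-3N/4}$, by (B3).
- The rest of the third set has weight at most $C^Ng^{-c_1N}$, by (B2) with $n=1$.

The constant $C$ is independent of $g$ and $\theta$. By Lemma 2(i), $\mathcal B'$ thus has Boltzmann mass at most $g^{-2c_2N}$ for some $c_2=c_2(\epsilon)>0$, when $g$ is large and $\theta$ is small.

By stationarity and a union bound, with high probability the process avoids $\mathcal B'$ at all times $j/N\le g^{c_2N}$. Near such a position the drift is bounded in $|\cdot|$. The probability of moving by $\eta'$ during the next time interval of length $1/N$ is therefore $e^{-\Omega(N^2)}$.

With high probability, the path thus avoids $\mathcal B$ up to time $g^{c_2N}$. Being continuous, it stays inside the sphere. ∎

## References

1. H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).
2. G. Wainrib and J. Touboul, Phys. Rev. Lett. **110**, 118101 (2013).
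3. J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias and A. van Meegen, arXiv:2210.07877.
4. J. Touboul, *On the number of equilibria of random recurrent neural networks*, arXiv:2612.43803.
5. S. Wang and H. Huang, *How high dimensional neural dynamics are confined in phase space*, arXiv:2410.19348 (October 2024).
6. J. Qiu and H. Huang, arXiv:2401.10009.
7. S. Franz and G. Parisi, J. Phys. I France **5**, 1401 (1995).
8. S. Wang and H. Huang, *Geometric landscape of high-dimensional neural gradient dynamics*, revision of arXiv:2410.19348 (December 2026). The symbols $\beta$ and $\tilde\beta$ are interchanged there.
9. H. Huang and Y. Kabashima, Phys. Rev. E **90**, 052813 (2014).
10. M. Scardecchia, arXiv:2510.11984.
11. D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, FOCS (2008).
12. A. M. Frieze, Discrete Math. **81**, 171 (1990).
13. E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014); arXiv:1809.07972.
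14. B. Derrida, Phys. Rev. B **24**, 2613 (1981).
15. Z. D. Bai and Y. Q. Yin, Probab. Theory Relat. Fields **73**, 555 (1986).
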